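# Phase transitions of the posterior distribution for a monotone drift in Brownian semimartingale models

Claude

*Autonomous unpublished manuscript*

We study the Dirichlet prior with $L$ bins that van der Meulen, van der Vaart and van Zanten (2006) proposed for a decreasing drift. Suppose that on some interval the true drift is smooth with negative derivative, and that the information in the data is asymptotically deterministic and of order $n$. We show that on the scale $L\asymp(n/\log n)^{1/3}$ the posterior passes through infinitely many phases, consisting of staircases with periods of $1,2,3,\dots$ bins. We determine the thresholds and the exact $L_2$ error between them. At the first threshold the error jumps over the minimax rate, from order $n^{-1/3}(\log n)^{-1/6}$ to order $n^{-1/3}(\log n)^{1/3}$. In white noise, if the drift conditions hold everywhere, the radius of credible balls keeps the same order in all phases. For ergodic diffusions, no polynomially bounded choice of $L$ gives a rate faster than $(\log n/n)^{1/3}$ at every decreasing Lipschitz drift.

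*Keywords:* Bayesian estimation; credible set; Dirichlet process; ergodic diffusion; lower bound; monotone function; phase transition

## 1. Introduction

Consider a process $X^n$ that is observed continuously and satisfies

$$dX^n_t=\theta(Y^n_t)\,dt+\sigma^n_t\,dB_t,\qquad t\in[0,T_n].\tag{1.1}$$

Here $B$ is a Brownian motion, and $Y^n_t\in[0,1]$ and $\sigma^n_t>0$ are known non-anticipative functionals of $X^n$. The unknown parameter is a decreasing function $\theta$ on $[0,1]$. The index $n$ measures the amount of information: it is the observation time for an ergodic diffusion and the inverse noise variance in a small-noise model.

Van der Meulen, van der Vaart and van Zanten (2006: Section 3.3.1) put a prior on $\theta$ by interpolating a Dirichlet process linearly over $L$ equal bins, and then shifting and scaling it at random. For an ergodic diffusion and $L\asymp n^{1/3}\log n$, they proved that the posterior contracts at least at the rate $n^{-1/3}\log n$. The minimax rate is $n^{-1/3}$, and they left open whether the logarithm comes from the prior or from the proof. We answer this question and find that the posterior depends on $L$ discontinuously.

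Earlier work on monotone functions includes the upper bound $(\log n/n)^{1/3}$ of Salomond (2014) for densities. Kim and Mak (2026) obtain the same bound for a monotone basis expansion, and Chakraborty and Ghosal (2021) reach the minimax rate with a projected posterior. Lower bounds for posterior rates were developed by Castillo (2008).

Closest to our topic are Reiß and Schmidt-Hieber (2020), on compound Poisson priors for a support boundary, and Rousseau and Szabó (2020), on sieve priors. Both show that a logarithmic cost per parameter leads the posterior to select too few parameters, which damages credible sets. That small Dirichlet parameters favour empty components is known from Rousseau and Mengersen (2011). We know of no earlier description of the phases found here.

The mechanism is as follows. The Dirichlet parameters are of order $1/L$, so each bin on which $\theta$ decreases appreciably costs about $\log L$ in log-prior mass. The posterior weighs this cost against the loss of fit on the bins where $\theta$ is flat. The difficulty is that linear interpolation couples neighbouring bins, so that the loss depends on the whole pattern of flat bins. We resolve this by an identity (Lemma 4.3) that writes the loss as a sum of contributions of single steps and a sum of squares. The squares vanish on regular staircases and penalize every change of period.

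Our main theorem (Theorem 2.1) identifies the local period and the error of the posterior, for smooth drifts with negative derivative. Theorem 2.2 gives the much smaller error in the first phase. For the tuning of van der Meulen *et al.* (2006), the exact rate at such drifts is $(\log n/n)^{1/3}$.

Section 2 states the main results. Section 3 applies them to three models and draws the consequences for credible balls and for tuning. All longer proofs are in Section 4.

## 2. Main results

Let $\alpha$ be a finite measure with a continuous, strictly positive density on $[0,1]$. Let $D$ be the distribution function of a Dirichlet process with base measure $\alpha$, and $D_L$ its linear interpolation at the *grid points* $i/L$. The prior $\Pi$ is the law of

$$\theta=V(U-D_L),$$

where $U,V,D$ are independent and $U$ is uniform on $(0,1)$. The variable $V$ has a bounded, continuous, strictly positive density on $(0,\infty)$, with $P(V\ge v)\le\exp(-e^v)$ for large $v$. Throughout, $L=L_n$ is bounded by a power of $n$, and

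$$r=r_n=(\log n/n)^{1/3},\qquad \lambda_n=Lr.$$

The data are generated under $\theta_0$. Put

$$H(\varphi)=\int_0^{T_n}\frac{\varphi(Y^n_t)}{(\sigma^n_t)^2}\,dt,\qquad M(\varphi)=\int_0^{T_n}\frac{\varphi(Y^n_t)}{\sigma^n_t}\,dB_t,$$

and $H(A)=H(1_A)$. With $g=\theta-\theta_0$, the log-likelihood ratio is $\ell(\theta)=M(g)-\frac12H(g^2)$, and $H(g^2)$ is the squared Hellinger semimetric. The posterior $\Pi(\cdot\mid X^n)$ is proportional to $e^{\ell}\,d\Pi$. Its mean is denoted by $\hat\theta_n$.

**Assumption 2.1.** *The function $\theta_0$ is non-increasing and Lipschitz, with $\theta_0(0)>0>\theta_0(1)$. On a compact interval $J$ it has a strictly negative Lipschitz derivative. For a strictly positive Lipschitz function $q$ on $J$,*

$$H([0,1])=O_P(n),\qquad \sup_{A\subset J}\Big|H(A)-n\int_Aq\Big|=O_P(\sqrt n),\tag{2.1}$$

*where the supremum is over intervals.*

Fix a non-degenerate compact interval $I$ in the interior of $J$. Write

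$$\|\varphi\|_A^2=\int_A\varphi^2q,\qquad \omega=q\,(\theta_0')^2 .$$

The *drop* of $\theta$ on bin $i$ is $v_i=\theta((i-1)/L)-\theta(i/L)$. Call the bin *active* if $v_i>1/(nL)$. Cut $[0,1]$ at the right endpoints of the active bins, and let the *local period* $P_\theta(x)$ be the number of bins in the piece containing $x$.

The thresholds are

$$\tau_p=\frac{p(p+1)(2p-1)}8,\qquad\text{that is,}\quad \tau_0=0,\ \tau_1=\tfrac14,\ \tau_2=\tfrac94,\ \tau_3=\tfrac{15}2,\ \dots$$

Set $p_\lambda(x)=p$ if $\tau_{p-1}<\lambda^3/\omega(x)<\tau_p$. We say that $Z_n(\theta)\to z$ *under the posterior* if $\Pi(|Z_n-z|>\varepsilon\mid X^n)\to0$ in probability for every $\varepsilon>0$.

**Theorem 2.1.** *Let Assumption 2.1 hold.*

(i) *Suppose that $\lambda_n\to\lambda\in(0,\infty)$ and that $\lambda^3/\omega(x)\notin\{\tau_1,\tau_2,\dots\}$ for almost every $x\in I$. Then, under the posterior, the Lebesgue measure of $\{x\in I:P_\theta(x)\ne p_\lambda(x)\}$ tends to zero, and*

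$$r^{-2}\|\theta-\theta_0\|_I^2\to\frac1{12\lambda^2}\int_I\omega\,(p_\lambda-1)^2.\tag{2.2}$$

(ii) *If $\lambda_n\to\infty$, then $r^{-2}\|\theta-\theta_0\|_I^2\to\int_I(\omega/108)^{1/3}$ under the posterior.*

We do not determine the phase at a threshold. If ties occur on a set of positive measure, the proof shows that the left side of (2.2) lies asymptotically between the two values obtained by resolving all ties downwards and upwards. In particular, the error has exact order $r$ whenever $4\lambda^3>\min_I\omega$.

Below this value the limit in (2.2) is zero, and the error is smaller by a factor of order $\sqrt{\log n}$.

**Theorem 2.2.** *Let Assumption 2.1 hold, and let $\lambda_n\to\lambda$ with $0<4\lambda^3<\min_I\omega$. Then, under the posterior,*

$$\frac nL\|\theta-\theta_0\|_I^2\to2|I|,\qquad \frac nL\|\theta-\hat\theta_n\|_I^2\to|I|.$$

*Moreover, $(n/L)\|\hat\theta_n-\theta_0\|_I^2\to|I|$ in probability.*

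Here $\sqrt{L/n}\asymp n^{-1/3}(\log n)^{-1/6}$. Thus an arbitrarily small proportional increase of $L$ across $(n\min_I\omega/(4\log n))^{1/3}$ takes the error from $o(n^{-1/3})$ to a larger order than $n^{-1/3}$.

Theorem 2.2 also shows that in the first phase a $\|\cdot\|_I$-credible ball around $\hat\theta_n$, enlarged by any fixed factor greater than one, has coverage tending to one.

## 3. Special cases

In each model we verify (2.1), for $\theta_0$ satisfying the other conditions of Assumption 2.1.

### 3.1. Signal in white noise

Let $dX^n_t=\theta(t)\,dt+n^{-1/2}dB_t$ on $[0,1]$. Then $H$ is $n$ times Lebesgue measure, so $q=1$. For $\theta_0(x)=\frac12-x$, the first phases are as follows.

| $\lambda^3$ | period | limit of $r^{-2}\Vert\theta-\theta_0\Vert_I^2$ per unit length |
|---|---|---|
| $(0,1/4)$ | 1 | $0$ |
| $(1/4,9/4)$ | 2 | $1/(12\lambda^2)$ |
| $(9/4,15/2)$ | 3 | $1/(3\lambda^2)$ |
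| $(15/2,35/2)$ | 4 | $3/(4\lambda^2)$ |

The next theorem shows that the order of the posterior spread does not reveal the jump in the error. We prove it for this model only. The norm is that of $L_2[0,1]$.

**Theorem 3.1.** *In the white noise model, let Assumption 2.1 hold with $J=[0,1]$, and let $\lambda_n\to\lambda\in(0,\infty)$. Let $\hat r_n$ be the radius of the credible ball around $\hat\theta_n$ of a fixed level in $(0,1)$. Then $\hat r_n/\sqrt{L/n}$ is bounded away from zero and infinity in probability. If $4\lambda^3>\min_{[0,1]}\omega$, the same is true of*

$$\frac{\|\hat\theta_n-\theta_0\|}{\hat r_n\sqrt{\log n}}.$$

Beyond the first threshold, credible balls must therefore be enlarged by a factor of exact order $\sqrt{\log n}$ to reach the truth.

### 3.2. Perturbed dynamical system

Let $dX_t^n=\theta(Y^n_t)\,dt+n^{-1/2}dB_t$ on a fixed interval $[0,T]$, where $Y^n$ is $X^n$ truncated to $[0,1]$. Suppose that $X_0^n=x_0\in(0,1)$ and $\theta_0(x_0)\ne0$. The solution of $\dot x_t=\theta_0(x_t)$ is monotone, with speed bounded away from zero. Let $J$ lie in its range.

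Gronwall's inequality gives $\Delta:=\sup_t|X^n_t-x_t|=O_P(n^{-1/2})$. For an interval $A$, the indicators $1_A(Y_t^n)$ and $1_A(x_t)$ differ only when $x_t$ is within $\Delta$ of an endpoint of $A$. This happens for a time $O(\Delta)$. Hence (2.1) holds with $q=1/|\theta_0|$.

### 3.3. Ergodic diffusion

Let $dX_t=\theta(X_t)\,dt+\sigma(X_t)\,dB_t$ on $(0,1)$, with a fixed starting point and $T_n=n$. As in van der Meulen *et al.* (2006: Section 3.3), $\sigma$ is positive and Lipschitz, and vanishes at each boundary point like a power, with exponent at least one, of the distance to it. They show that $X$ is ergodic and that its invariant density $\pi$ satisfies $\int\pi/\sigma^2<\infty$. This gives the first part of (2.1).

For the second part, let $J=[x_-,x_+]\subset(0,1)$ and $q=\pi/\sigma^2$. For $x\in J$ put

$$\varphi_x=\frac{1_{[x_-,x]}}{\sigma^2}-\int_{x_-}^xq,\qquad f_x'(y)=\frac2{(\sigma^2\pi)(y)}\int_0^y\varphi_x\pi .$$

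Since $(\sigma^2\pi)'=2\theta_0\pi$, we have $\frac12\sigma^2f_x''+\theta_0f_x'=\varphi_x$. The same relation gives $\int_0^y\pi\le C(\sigma^2\pi)(y)$ near $0$, and $\int_y^1\pi\le C(\sigma^2\pi)(y)$ near $1$. As $\int\varphi_x\pi=0$, it follows that $\|f_x'-f_{x'}'\|_\infty\le C|x-x'|$. By Itô's formula,

$$H([x_-,x])-n\int_{x_-}^xq=f_x(X_n)-f_x(X_0)-\int_0^n(f_x'\sigma)(X_t)\,dB_t .$$

The increments of this process in $x$ have second moment at most $Cn|x-x'|^2$. Kolmogorov's criterion yields (2.1).

The choice $L\asymp n^{1/3}\log n$ falls under Theorem 2.1(ii). No other choice removes the logarithm.

**Corollary 3.2.** *In the ergodic diffusion model, fix a non-degenerate compact interval $I\subset(0,1)$ and any polynomially bounded sequence $L_n$. There exist a strictly decreasing Lipschitz $\theta_0$ with $\theta_0(0)>0>\theta_0(1)$, and $c>0$, such that along a subsequence*

$$\Pi\big(\|\theta-\theta_0\|_{L_2(I)}\ge c(\log n/n)^{1/3}\mid X^n\big)\to1\quad\text{in probability}.$$

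**Proof.** Suppose first that $\lambda_n\to\lambda\in(0,\infty]$ along a subsequence. Take $\theta_0(x)=(z-x)^3$ with $z$ interior to $I$. Then $\omega$ is continuous and vanishes only at $z$. Theorem 2.1 therefore applies, with a positive limit, on some small subinterval of $I$ not containing $z$.

Otherwise $\lambda_n\to0$. Let $Q_n$ be the $L_2(I)$-projection onto the continuous functions that are linear on each bin. The test function $L^{-1}\sin(4\pi Lx)$ shows that $r_n^{-1}(\mathrm{id}-Q_n)$, as an operator from $\mathrm{Lip}[0,1]$ to $L_2(I)$, has norm at least $c/\lambda_n\to\infty$. By uniform boundedness, some Lipschitz $\psi$ satisfies $\|\psi-Q_n\psi\|_{L_2(I)}/r_n\to\infty$ along a subsequence. Take $\theta_0(x)=\frac12-x+\varepsilon\psi(x)$ with $\varepsilon$ small. Along this subsequence, the whole support of the prior is eventually farther than $r_n$ from $\theta_0$. □

## 4. Proofs

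Throughout, $\lambda_n$ is bounded away from zero, and $c,C$ are positive constants that may change. Put

$$\gamma=\tfrac13\log n,\qquad b=n^{-6/25}.$$

Note that $nr^2=(\log n)/r$, $r=o(b)$ and $b^3=o(r^2)$. We work on the event, of probability tending to one, that $H([0,1])\le n\sqrt{\log n}$ and that the supremum in (2.1) is at most $\sqrt n\log n$. We use Bernstein's inequality for continuous martingales (Revuz and Yor 1999) in the form

$$P\big(|M(\varphi)|\ge x,\ H(\varphi^2)\le v\big)\le2e^{-x^2/(2v)}.\tag{4.1}$$

A set of parameters is *negligible* if, with probability tending to one, its posterior mass is at most $Cn^{-10}$. A *spline* is a continuous function that is linear on each bin. A *window* is an interval $W=[x,y]\subset J$ whose endpoints are grid points. There are polynomially many windows.

The facts used about the Dirichlet process can be found in Ghosal and van der Vaart (2017: Chapter 4). Given $\theta$ outside $(x,y)$, its prior law $\Pi_W$ on $W$ is that of $\theta(x)-(\theta(x)-\theta(y))D_L^W$, where $D^W$ is a Dirichlet process with base measure $\alpha|_W$. The conditional posterior is proportional to $e^{\ell_W}d\Pi_W$, where $\ell_W=M(g1_W)-\frac12H(g^21_W)$.

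### 4.1. Proof of Theorem 2.1

The first lemma supplies windows with good boundary values. The second replaces the likelihood on them by a deterministic function.

**Lemma 4.1.** *With probability tending to one, $\int V^4\,d\Pi(\cdot\mid X^n)\le C(\log n)^4$. For each fixed non-degenerate interval $A\subset J$, the set of $\theta$ with $|g|>b$ at all grid points of $A$ is negligible.*

**Lemma 4.2.** *With probability tending to one, uniformly over windows $W\supset I$ and over $\theta$ with $|g|\le b$ at the endpoints of $W$,*

$$\big|\ell_W(\theta)+\tfrac n2\|g\|_W^2\big|\le o(1)\,n(\|g\|_W^2+r^2).$$

Let $N$ be the number of active bins in $W$. They separate $N+1$ closed intervals $F_0,\dots,F_N$, which we call *flats*; a flat may be a single point. Let $F_j$ have $p_j$ grid points, length $l_j=(p_j-1)/L$ and midpoint $z_j$. Define $P(x)=p_j$ on $F_j$ and on the active bin following it. Then

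$$N=L\int_W\frac{dx}{P(x)}+O(1).\tag{4.2}$$

Put $d_j=\sqrt{q(z_j)}\,g(z_j)$, $t_j=\sqrt{\omega(z_j)}\,l_j$, and

$$R_j=\Big(\frac{d_{j-1}+d_j}2+\frac{t_{j-1}-t_j}6\Big)^2+\frac{(t_j-t_{j-1})^2}{72}+\frac{(d_j-d_{j-1})^2}{12},\qquad \mathcal R=\sum_{j=0}^Nl_jd_j^2+\frac1L\sum_{j=1}^NR_j .$$

**Lemma 4.3.** *Fix $K$ and let $\|g\|_W\le Kr$. Suppose that $|g|\le b$ at the endpoints of $W$, or that $q$ is constant. Then $\max_jl_j\le Cr^{2/3}$ and*

$$\|g\|_W^2=\frac1{12L^2}\int_W\omega(P-1)^2+\mathcal R+O(r^{7/3}).\tag{4.3}$$

*The formula also holds on any interval formed by consecutive flats and the bins between them, with the corresponding partial sums in $\mathcal R$.*

These lemmas are proved in Sections 4.2–4.4. Fix a window $W\supset I$ and boundary values with $|g|\le b$. All estimates below are uniform in these choices. Define

$$\mathcal E=\frac n2\|g\|_W^2+\gamma N,\qquad e_n(x,p)=\frac{\lambda_n}{3p}+\frac{\omega(x)(p-1)^2}{24\lambda_n^2},\qquad m_n(x)=\min_{p\in\mathbb N}e_n(x,p).$$

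The functions $m_n$ are uniformly bounded, and the minimizers satisfy $p/L\asymp r$. If $\|g\|_W\le Kr$, then (4.2) and (4.3) give

$$\frac{\mathcal E}{nr^2}=\int_We_n(x,P(x))\,dx+\frac{\mathcal R}{2r^2}+o(1).\tag{4.4}$$

*The denominator.* We construct a staircase $\theta^*$ with the given boundary values. Its first and last flats have lengths between $C_1b$ and $2C_1b$. The other flats are laid down from left to right. Each has the level $\theta_0(z_j)$, and its $p_j$ minimizes $e_n(z,\cdot)$, where $z$ is the point of a fixed $(\log n)^{-2}$-net of $J$ nearest to the start of the flat. We use one minimizer for each $z$.

For large $C_1$ the function $\theta^*$ is non-increasing. Its first and last active drops are of order $b$, and the others are of order $r$. The end flats and their adjoining bins contribute $O(b^3/r^2)=o(1)$ to (4.4). In the interior $d_j=0$, and $t_j-t_{j-1}=O(r^2)$ except at $O((\log n)^2)$ indices, where it is $O(r)$. Hence $\mathcal E(\theta^*)=nr^2(\int_Wm_n+o(1))$.

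Let $N^*\asymp1/r$ be the number of active bins of $\theta^*$. Enlarge each of them to an interval of $\lceil\lambda_n/\log n\rceil$ bins. In case (i) this is eventually a single bin, and in case (ii) it has length $o(r)$. Lemma 4.4 below, with $\eta=r/\log n$, gives a set of $\Pi_W$-probability at least

$$n^{-C}\big(cr/(\log n)^2\big)^{N^*}=\exp(-\gamma N^*-o(nr^2))$$

on which $\|\theta-\theta^*\|_W=o(r)$. By Lemma 4.2,

$$\int e^{\ell_W}d\Pi_W\ge\exp\Big(-nr^2\Big(\int_Wm_n+o(1)\Big)\Big).\tag{4.5}$$

*The numerator.* In the stick-breaking representation of $D^W$, the mass left after $k$ atoms is $\exp(-\Gamma_k/\alpha(W))$, where the $\Gamma_k$ are the points of a unit Poisson process. Once this mass is below $1/(CnL)$, every active bin contains one of the atoms already drawn. So $N-1$ is dominated by a Poisson variable of mean $C\log n$. For fixed $\delta\in(0,1)$,

$$\log\int e^{(1-\delta)\gamma N}d\Pi_W\le Cn^{(1-\delta)/3}\log n=o(nr^2).$$

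Lemma 4.2 gives $\ell_W\le-(1-\delta)\mathcal E+(1-\delta)\gamma N+\delta nr^2$ for large $n$. Take $\delta$ small and compare with (4.5). For every $\varepsilon>0$, the conditional posterior probability of $\{\mathcal E\ge nr^2(\int_Wm_n+\varepsilon)\}$ is then at most $e^{-\varepsilon nr^2/2}$.

*Conclusion.* Apply Lemma 4.1 on both sides of $I$, sum the last bound over all windows, and let $\varepsilon$ tend to zero slowly. Outside a negligible set, $\theta$ has a window $W$ containing a fixed neighbourhood of $I$ on which $\|g\|_W\le Kr$ and

$$\int_W\big(e_n(x,P(x))-m_n(x)\big)\,dx+\frac{\mathcal R}{2r^2}=o(1).\tag{4.6}$$

The flats are short, so $P=P_\theta$ on $I$. Put $a_n=(P-1)/\lambda_n$. Since $a_n^2\le C(1+e_n(\cdot,P)-m_n)$, the functions $a_n^2$ are uniformly integrable. Applying (4.3) to inner and outer approximations of $I$ gives

$$r^{-2}\|g\|_I^2=\frac1{12}\int_I\omega a_n^2+o(1).$$

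In case (i), the identity

$$e_n(x,p)-e_n(x,p+1)=\frac{\lambda_n^3-\omega(x)\tau_p}{3p(p+1)\lambda_n^2}$$

shows that the limit of $e_n(x,\cdot)$ has the unique minimizer $p_\lambda(x)$, or two adjacent minimizers at a threshold. By (4.6), $P(x)$ is such a minimizer outside a set of measure $o(1)$. This proves (i) and the remark on ties.

In case (ii), (4.6) forces $a_n$ to converge in measure to the minimizer $(4/\omega)^{1/3}$ of $a\mapsto1/(3a)+\omega a^2/24$. At this point $\omega a^2/12=(\omega/108)^{1/3}$. □

### 4.2. Proof of Lemma 4.1

Let $\Lambda_i$ be the spline that rises from $0$ to $1$ on bin $i$ and is constant elsewhere. Then $\theta=VU-\sum_iv_i\Lambda_i$. Apply (4.1) to $1$, to $\theta_0$ and to all $\Lambda_i$. With probability tending to one,

$$|M(g)|\le(2V+1)\sqrt n\log n\quad\text{for all }\theta .$$

Group the bins into $k\asymp n^{1/4}$ intervals of comparable length. The Dirichlet vector of their masses has density at least $n^{-Ck}$, and each $\ell_1$-ball of radius $2/n$ in the simplex has volume at least $n^{-Ck}$. Hence

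$$\Pi(\|g\|_\infty\le Cn^{-1/4})\ge\exp(-Cn^{1/4}\log n),\qquad\int e^\ell d\Pi\ge\exp(-C\sqrt n\log n).$$

The tail condition on $V$ gives $\int_{V>2\log n}V^4e^\ell\,d\Pi\le e^{-n}$, which proves the moment bound. If $V\le2\log n$ and $H(g^2)>\sqrt n(\log n)^3$, then $\ell\le-\frac14\sqrt n(\log n)^3$. So $\{H(g^2)>\sqrt n(\log n)^3\}$ is negligible.

Suppose that $|g|>b$ at all grid points of $A$. As $g$ increases by at most $C/L=o(b)$ over a bin, its sign at these points changes at most once. Then $|g|\ge b/2$ on an interval of length $|A|/3$. This gives $H(g^2)\ge cnb^2\gg\sqrt n(\log n)^3$. □

### 4.3. Proof of Lemma 4.2

Divide $W$ into equal cells of length between $r$ and $2r$, and let $G_k$ be the maximum of $|g|$ on cell $k$. By monotonicity of $\theta$, we have $|g|\ge G_k-Cr$ throughout the left or right neighbouring cell, according to the sign of $g$ at the maximum. If that neighbour is missing, then $G_k\le b+Cr$. Therefore

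$$\sum_kG_k^2\le C(\|g\|_W^2/r+r).\tag{4.7}$$

The total variation of $g^2$ on cell $k$ is at most $C(G_k^2+r^2)$. Integration by parts gives

$$\big|H(g^21_W)-n\|g\|_W^2\big|\le C\sqrt n\log n\,(\|g\|_W^2/r+r)=o(1)\,n(\|g\|_W^2+r^2).$$

Next, split each cell into $\lceil\sqrt{\log n}\rceil$ equal pieces. Let $\bar\varphi$ be the step function on $W$ that agrees with $\varphi$ at the left endpoint of each piece. The step functions form a space of dimension $k'\asymp\sqrt{\log n}/r=o(nr^2)$, on which $H(\varphi^2)\le2n\|\varphi\|_W^2$.

Apply (4.1) to a $\frac12$-net of the unit sphere of this space, of size at most $5^{k'}$. Outside an event of probability $e^{-k'}$ we obtain, using (4.7),

$$|M(\bar g)|\le C\sqrt{nk'}\,\|\bar g\|_W\le o(nr)(\|g\|_W+r).$$

Finally, for $\varphi=\theta_0$ or $\varphi=\Lambda_i$ we have $H((\varphi-\bar\varphi)^21_W)\le Cnr/\sqrt{\log n}$. By (4.1) and a union bound, all the variables $|M((\varphi-\bar\varphi)1_W)|$ are at most $Cnr^2(\log n)^{-1/4}$. The drops in $W$ have a bounded sum, so $M((g-\bar g)1_W)=o(nr^2)$. The exceptional probabilities can be summed over all windows. □

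### 4.4. Proof of Lemma 4.3

On a flat, $\theta$ varies by at most $1/n$, whereas $\theta_0'\le-c$. Hence $l_j^3\le Cr^2$. If $|g|\le b$ at the endpoints of $W$, monotonicity also gives $\sup_W|g|\le Cr^{2/3}$. Indeed, a value $|g(x)|=h>2b$ forces $|g|\ge h/2$ on a subinterval of $W$ of length $ch$.

Let $\tilde g$ be the continuous function that runs linearly from $d_j-t_j/2$ to $d_j+t_j/2$ on $F_j$, and is linear on each active bin. Since $\theta_0'$ and $q$ are Lipschitz, under either hypothesis $|\sqrt q\,g-\tilde g|\le Cr^{4/3}$ on $W$. Thus $\|g\|_W^2=\int_W\tilde g^2+O(r^{7/3})$.

The flat $F_j$ contributes $l_j(d_j^2+t_j^2/12)$ to this integral. The active bin between $F_{j-1}$ and $F_j$ contributes $1/L$ times

$$\Big(\frac{d_{j-1}+d_j}2+\frac{t_{j-1}-t_j}4\Big)^2+\frac1{12}\Big(d_j-d_{j-1}-\frac{t_{j-1}+t_j}2\Big)^2 .$$

Expanding shows that this expression equals

$$\frac{t_{j-1}^2+t_j^2}{24}+R_j+\frac{d_{j-1}t_{j-1}-d_jt_j}6 .$$

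The last term telescopes. Since $l_jd_j^2\le Cr^2$, both $|d_j|t_j$ and $t_j^2$ are $O(r^{4/3})$. Summation gives

$$\int_W\tilde g^2=\sum_j\frac{p_j}L\,\frac{t_j^2}{12}+\mathcal R+O(r^{4/3}/L).$$

Replacing $\omega(z_j)$ by $\omega(x)$ in $t_j^2$ causes a relative error $O(r^{2/3})$. This proves (4.3), and the same summation applies to any consecutive range of indices. □

### 4.5. Proof of Theorem 2.2

Shrink $J$ so that $4\lambda^3<\min_J\omega$. For a spline $\varphi$ with grid values $\varphi_i$, the squared norm on a window is comparable to $L^{-1}\sum\varphi_i^2$. Also $n/L^3\sim3\gamma/\lambda^3$.

Section 4.1, applied to a slightly larger interval than $I$, shows that outside a negligible set the norm of $g$ there is $o(1/L)$. Hence, for some $\delta_n\to0$, such a $\theta$ has windows $W\subset I$ and $W\supset I$ with the following properties: the endpoints lie within $\delta_n$ of those of $I$, and $|g|\le\delta_n/L$ at the endpoints. We fix such a window and such boundary values. The number of bins in $W$ is $m\sim L|I|$.

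*Gaussian approximation.* Let $\mathcal S$ be the space of splines on the largest window, with the inner product of $L_2(q)$. Put $\eta=n^{-1/7}$. Integration by parts gives $|H(\varphi^2)-n\|\varphi\|^2|\le\eta n\|\varphi\|^2$ on $\mathcal S$.

We use the standard device of completing the quadratic variation; see Dalalyan and Reiß (2006) for a related coupling. Consider the vector martingale of the stochastic integrals of an orthonormal basis of $\mathcal S$, divided by $\sqrt n$. Stop it when the largest eigenvalue of its bracket reaches $1+\eta$. Call its terminal value $Z$ and its terminal bracket $G$. Then $E\exp(iu^\top Z+u^\top Gu/2)=1$. So adding to $Z$ a conditionally $N(0,(1+\eta)\mathrm{Id}-G)$ vector produces an exactly $N(0,(1+\eta)\mathrm{Id})$ vector. The added vector has squared length $O_P(\eta L)$.

Consequently, on an extended probability space there is $\xi\in\mathcal S$, with $\sqrt n\,\xi$ standard Gaussian, such that with probability tending to one

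$$|M(\varphi)-n\langle\xi,\varphi\rangle|\le o(1)\sqrt{nL}\,\|\varphi\|,\qquad\varphi\in\mathcal S.$$

Let $\mathcal S_W$ be the $(m-1)$-dimensional space of splines vanishing outside the interior of $W$, and let $\xi_W$ be the projection of $\xi$ on it. The variable $n\|\xi-\xi_W\|_W^2$ is a Gaussian quadratic form of rank at most two, with eigenvalues at most one. Thus, simultaneously for all our windows,

$$n\|\xi_W\|^2=m+o(L),\qquad n\|\xi-\xi_W\|_W^2=O(\log n).\tag{4.8}$$

Let $\varphi\in\mathcal S_W$ agree with $g$ at the interior grid points. On $W$, the difference $g-\varphi$ depends only on the boundary values. It is $O(1/L)$ on the two end bins and $O(L^{-2})$ elsewhere. Therefore

$$\ell_W=\text{const}-\tfrac n2\|\varphi-\xi_W\|^2+o(1)\big(L+n\|\varphi-\xi_W\|^2\big).\tag{4.9}$$

Let $v_i^0\asymp1/L$ be the drop of $\theta_0$ on bin $i$, let $\alpha_i\asymp1/L$ be the $\alpha$-mass of the bin, and put $y_i=v_i/v_i^0$. The prior density of $\varphi$ is proportional to $w(\varphi)=\prod_iy_i^{\alpha_i-1}1\{y_i>0\}$. Normalize Lebesgue measure on $\mathcal S_W$ by $\int e^{-n\|\varphi\|^2/2}d\varphi=1$, and set

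$$\mathcal Z(\rho,u)=\int\exp\big(-\tfrac{\rho n}2\|\varphi-\xi_W-u\|^2\big)\,w(\varphi)\,d\varphi,\qquad u\in\mathcal S_W .$$

We claim that, uniformly in $u$ and in $\rho$ in a fixed neighbourhood of $1$,

$$\mathcal Z(\rho,0)\ge\rho^{-m/2}e^{-o(L)},\qquad \mathcal Z(\rho,u)\le\rho^{-m/2}e^{Cn\|u\|^2+o(L)}.\tag{4.10}$$

*The lower bound.* Put $\varepsilon_n=(\log n)^{-1/4}$. Let $\xi'\in\mathcal S_W$ have interior grid values $\xi_i1\{|\xi_i|\le\varepsilon_n/L\}$. Since $\operatorname{var}\xi_i\le CL/n\asymp1/(L^2\log n)$, Markov's inequality gives $n\|\xi'-\xi_W\|^2=o_P(L)$, uniformly in $W$. We may therefore replace $\xi_W$ by $\xi'$, at the cost of changing $\rho$ by $o(1)$ and of a factor $e^{-o(L)}$.

On the box $\max_i|\varphi_i-\xi_i'|\le\varepsilon_n/L$ we have $y_i=1+o(1)$, so $w=e^{o(L)}$. By Šidák's (1967) inequality, the probability of a centred box under a centred Gaussian law is at least the product of the marginal probabilities. Here this product is at least $(1-2e^{-c\sqrt{\log n}})^m=e^{-o(L)}$.

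*The upper bound.* The threshold enters through the inequality

$$\frac{a^2+aa'+a'^2}3+\frac{a'|a'|-a|a|}6\ge\frac{(a'-a)_+^2}6,\qquad a,a'\in\mathbb R.$$

It is immediate if $aa'\ge0$. The difference of the two sides is $(a+a')^2/3$ if $a<0<a'$, and $(a+a')^2/6$ if $a'<0<a$. Sum it over the bins, with $a,a'$ the consecutive grid values of $\sqrt q\,\psi$. This gives

$$\|\psi\|^2\ge\frac{1-o(1)}{6L}\sum_iq(i/L)(\psi_i-\psi_{i-1})_+^2,\qquad\psi\in\mathcal S_W.\tag{4.11}$$

Fix a small $\delta>0$, and split the integral according to the set $S=\{i:y_i\le\delta\}$. This is a proper subset of the bins, because the total drop is fixed. The factors of $w$ outside $S$ have product at most

$$\exp\Big(C_\delta\sum_i|y_i-1|\Big)\le\exp\big(o(1)(L+n\|\varphi\|^2)\big),$$

by the Cauchy–Schwarz inequality and $L^3/n\to0$. This factor is absorbed by changing $\rho$ by $o(1)$ and by the error terms of (4.10).

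It remains to bound the expectation of $\prod_{i\in S}y_i^{\alpha_i-1}1\{0<y_i\le\delta\}$ when $\varphi\sim N(\xi_W+u,(\rho n)^{-1}\mathrm{Id})$. Put $k=|S|$. Let $Q_S$ be the projection in $\mathcal S_W$ onto the orthogonal complement of the splines with zero increments on $S$.

The covariance matrix of the increments of $\varphi$ on $S$ dominates $cL/n$ times a positive definite integer matrix, whose determinant is at least one. Hence the Gaussian density of $(y_i)_{i\in S}$ is at most

$$(C\log n)^{k/2}\exp\big(-\tfrac{\rho n}2\|Q_S(\varphi-\xi_W-u)\|^2\big).$$

On $S$, the spline $Q_S\varphi$ has the same increments as $\varphi$, and these are at least $(1-2\delta)v_i^0$. By (4.11), for small $\delta$ and some $\zeta>0$,

$$\frac n2\|Q_S\varphi\|^2\ge(1-3\delta)^2\,\frac{\min_J\omega}{4\lambda^3}\,\gamma k\ge(1+3\zeta)\gamma k .$$

By chi-square tail bounds and a union bound, with probability tending to one, $n\|Q_S\xi_W\|^2\le C(k\log(eL/k)+\log n)$ for all $S$ and $W$. Also $\int_0^\delta y^{\alpha_i-1}dy\le CL=e^{(1+o(1))\gamma}$. For $\rho$ near $1$, the sum of the expectations over $S$ is therefore at most

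$$e^{Cn\|u\|^2}n^C\sum_{k\le m}\exp\big(-\zeta\gamma k+Ck\log(eL/k)\big).$$

The terms with $k\ge L/\log n$ are at most one, and the others are at most $e^{o(L)}$. This proves (4.10).

*Conclusion.* By (4.9) and (4.10), conditional posterior expectations satisfy

$$E\,e^{tn\|\varphi-\xi_W\|^2/2}\le(1-t)^{-m/2}e^{o(L)},\qquad E\,e^{n\langle\varphi-\xi_W,u\rangle}\le e^{Cn\|u\|^2+o(L)}$$

for small $|t|$ and all $u$. By projection, the second bound extends to all $u\in L_2(q)$.

Apply Chernoff's bound, sum over the windows, and use the inner and outer windows of $\theta$. Outside a negligible set,

$$n\|g-\xi\|_I^2=L|I|+o(L).$$

Likewise, for any given $u$ with $n\|u\|_I^2\le CL$, which may depend on the data and on $\xi$, we have $n\langle g-\xi,u\rangle_I=o(L)$ outside a negligible set. By (4.8), $n\|\xi\|_I^2=L|I|+o(L)$. Taking $u=\xi$ proves the first assertion.

Put $\mu=\hat\theta_n-\theta_0-\xi$. By the moment bound of Lemma 4.1, negligible sets do not affect the posterior means of the preceding quantities. Jensen's inequality gives $n\|\mu\|_I^2\le CL$. Taking $u=\mu$ and integrating then gives $n\|\mu\|_I^2=o(L)$. The other two assertions follow. □

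### 4.6. Proof of Theorem 3.1

We estimate the marginal likelihood up to a factor $e^{O(L)}$, and then differentiate in the strength of the noise. Take $W=[0,1]$ and $\Theta_n=\{\|g\|\le Kr\}$ with $K$ large. On $\Theta_n$ we have $\|g\|_\infty\to0$, so $c\le V\le C$. Define

$$\gamma'=\log L+\tfrac12\log\log n,\qquad e'(x,p)=\frac{\gamma'L}p+\frac{n\omega(x)(p-1)^2}{24L^2},$$

$$\mathcal E_0=\int_0^1\min_pe'(x,p)\,dx,\qquad \mathcal X=\int_0^1e'(x,P(x))\,dx-\mathcal E_0+\frac n2\mathcal R\ge0 .$$

By (4.2), (4.3) and Jensen's inequality, on $\Theta_n$ we have $N\ge cL$ and

$$\tfrac n2\|g\|^2=\mathcal E_0+\mathcal X-\gamma'N+O(L).\tag{4.12}$$

For a large constant $\bar p$ and $p>\bar p$, we have $e'(x,p)-\min e'(x,\cdot)\ge cp^2L\log n$. Moreover, $R_j$ is a positive definite form in $(d_{j-1},d_j,t_j-t_{j-1})$. Hence

$$\mathcal X\ge c\log n\Big(\#\{j:p_j\ne p_{j-1}\}+\sum_{p_j>\bar p}p_j^3\Big)+\frac{cn}L\sum_jp_jd_j^2.\tag{4.13}$$

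*The noise.* Let $g^L$ be the spline interpolating $g$. The difference $M(g)-M(g^L)$ does not depend on $\theta$. We show that

$$2|M(g^L)|\le\tfrac12\mathcal X+\Xi\quad\text{on }\Theta_n,\qquad E\,\Xi\le CL,\tag{4.14}$$

for a variable $\Xi\ge0$ not depending on $\theta$. The argument weighs random gains against the cost of interfaces, in the manner of Imry and Ma (1975).

Let $\psi$ be the spline with value $|\theta_0'(x)|(x-z_j)$ at each grid point $x\in F_j$ if $p_j\le\bar p$, and value zero at the other grid points. By (4.13), $n\|g^L-\psi\|^2\le C(\mathcal X+1)$. The splines form a space of dimension $L+1$, so

$$2|M(g^L-\psi)|\le\tfrac14\mathcal X+C(\chi^2_{L+1}+1).$$

Along consecutive flats with a common $p_j=p\le\bar p$, the values $x-z_j$ follow one of $p$ periodic sequences. Expand $\psi$ in hat functions and separate the even and odd indices, for which the hats have disjoint supports. Then $M(\psi)$ is a sum of at most $C(1+\mathcal X/\log n)$ increments of $2\bar p^2$ fixed Gaussian random walks, over intervals that are disjoint for each walk. Each walk is a Brownian motion observed at deterministic times up to $T=CL\log n$.

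We bound these increments by a standard estimate for truncated variation (cf. Łochowski 2011). Record the Brownian motion each time it has moved by $a$. The resulting step process stays within $a$ of the path. By optional stopping, its expected total variation up to $T$ is at most $T/a$. Any $k$ increments over disjoint intervals thus have absolute sum at most $2ak$ plus this variation. Taking $a$ to be a small multiple of $\log n$ proves (4.14).

*The prior.* For fixed $\delta\in(0,1]$ and large $n$, uniformly over balls $\mathcal B$ of radius $\delta\sqrt{L/n}$, we claim that

$$\int_{\Theta_n}e^{\gamma'N-\mathcal X/2}d\Pi\le e^{CL},\qquad\int_{\Theta_n\cap\mathcal B}e^{\gamma'N-\mathcal X/2}d\Pi\le e^{CL}\delta^{cL}.\tag{4.15}$$

Where $c\le V\le C$, the joint density of the drops is at most $C\prod_i2\alpha_iv_i^{\alpha_i-1}$. Fix the set $S$ of active bins, for which there are $2^L$ choices. Each inactive bin contributes a factor at most $2$.

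If the active bin $i$ lies between $F_{j-1}$ and $F_j$, then $d_j-d_{j-1}=v_i^*-v_i+O(1/n)$. Here $v_i^*=\theta_0(z_{j-1})-\theta_0(z_j)\ge c/L$ depends only on $S$. Thus

$$\mathcal X\ge\frac{cn}L\sum_{i\in S}(v_i-v_i^*)^2-1 .$$

If $v_i'$ are the drops of one spline in $\mathcal B$, then $c(n/(\delta^2L))\sum_i(v_i-v_i')^2\le L$ throughout $\mathcal B$. After extracting a factor $e^{CL}$, each active bin therefore contributes at most

$$\frac CL\int_{1/(nL)}^C\exp\Big(-\frac{cn}L(v-v_i^*)^2-\frac{cn}{\delta^2L}(v-v_i')^2\Big)\frac{dv}v\le\frac CL\Big(n^{-c}\log n+\frac\delta{\sqrt{\log n}}\Big)\le C\delta e^{-\gamma'},$$

where we split the integral at $v_i^*/2$. Since $N\ge cL$, the second bound in (4.15) follows. Omitting the term with $v_i'$ gives the first.

For a lower bound, take the staircase $\theta^*$ of Section 4.1, built with $e'$ and without special end flats. Apply Lemma 4.4 to its active bins, with $\eta=\sqrt{L/n}\asymp e^{-\gamma'}$. Require also that $\theta(0)$ and $V$ lie within $\eta$ of their values for $\theta^*$. This gives a subset of $\Theta_n$ of prior mass at least $e^{-\gamma'N^*-CL}$. On it, the active bins are those of $\theta^*$, all $|d_j|\le C\eta$, and hence $\mathcal X\le CL$.

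*Conclusion.* Put $Z_t=\int_{\Theta_n}\exp(tM(g^L)-\frac n2\|g\|^2)\,d\Pi$. By (4.12), (4.14), (4.15) and the last paragraph,

$$|\log Z_t+\mathcal E_0|\le CL+\Xi,\qquad t=1,2.\tag{4.16}$$

We have $\mathcal E_0\le Cnr^2$ and $M(g^L)\le\frac n4\|g\|^2+C(\chi^2_{L+1}+1)$. So the complement of $\Theta_n$ is negligible for large $K$. By (4.15) and (4.16), the posterior mass of every $\Theta_n\cap\mathcal B$ is at most $e^{CL+2\Xi}\delta^{cL}$. Since $\Xi=O_P(L)$, this bounds $\hat r_n/\sqrt{L/n}$ away from zero in probability.

The function $F(t)=E\log Z_t$ is convex. Let $\Pi'$ be the posterior conditioned on $\Theta_n$, and $\bar\theta$ its mean. Gaussian integration by parts (Stein 1981) and (4.16) give

$$nE\int\|\theta-\bar\theta\|^2d\Pi'=F'(1)\le F(2)-F(1)\le CL .$$

By Lemma 4.1, $\|\bar\theta-\hat\theta_n\|=o_P(1/n)$. Markov's inequality now yields $\hat r_n=O_P(\sqrt{L/n})$.

If $4\lambda^3>\min\omega$, then $cr\le\|g\|\le Kr$ with posterior probability tending to one, by Theorem 2.1 and the remark on ties. Since $r\asymp\sqrt{\log n}\sqrt{L/n}$, the triangle inequality gives the last assertion. □

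### 4.7. A technical result

**Lemma 4.4.** *Let $E_1,\dots,E_N$ be disjoint intervals in $W$, ordered from left to right, each of length $h$ with $1/n\le h=o(1)$. Let $(\pi_j)$ be a probability vector with $\pi_j\ge cr$ for all $j$ and $\pi_j\le Cr$ for $1<j<N$. Let $1/n\le\eta=o(r)$. With probability at least $n^{-C}(ch\eta/r)^N$, both of the following hold:*

- *the $D^W$-mass outside $\bigcup_jE_j$ is at most $1/(n^2L)$;*
- *all partial sums of the masses $D^W(E_j)$ are within $2\eta$ of those of $(\pi_j)$.*

**Proof.** The outside mass is either zero or a beta variable with bounded parameters $a$ and $a'\ge c/n$. For $x\le\frac12$, it is below $x$ with probability at least $ca'x^a/(a+a')$. For $x=1/(n^2L)$ this is at least $n^{-C}$.

Independently, the normalized masses $x_j$ of the $E_j$ form a Dirichlet vector with parameters $\alpha(E_j)\in[ch,1]$. Its density is at least $\frac12\prod_j\alpha(E_j)x_j^{\alpha(E_j)-1}$. The set on which its partial sums are within $\eta$ of their targets has volume $(2\eta)^{N-1}$. On this set $\prod_jx_j^{\alpha(E_j)}\ge n^{-C}$, and $x_j\le Cr$ for $1<j<N$. Multiplying these bounds gives the result. □
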